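# CONTINUITY AND NORMALITY IN THE STOCHASTIC FORMULATION OF SMOOTHING SPLINES

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask which priors on $[0,1]$ have a posterior mean that is, for every design, a piecewise polynomial of degree at most $d\ge1$ with $r$ continuous derivatives at the data points. All such priors with finite fourth moments are mixtures of Gaussian priors with the same property if and only if $r\ge1$ and $d\le2\lceil r/2\rceil+2$, and in this range we determine them completely. For the usual splines of odd degree $d\ge3$ a finite mean is enough: the prior must be a randomly scaled bridge of the integrated Wiener process plus a random polynomial.

## 1. Introduction

Suppose that a random signal $X(t)$, $0\le t\le1$, with $E|X(t)|<\infty$, is observed through

$$y_i=X(t_i)+\varepsilon_i,\qquad i=1,2,\dots,n,\tag{1.1}$$

where the $\varepsilon_i\sim N(0,\sigma^2)$ are independent of each other and of $X$, and $\sigma\ge0$ is fixed. Write $W_0$ for the standard Wiener process and $W_k(t)=\int_0^tW_{k-1}(s)\,ds$. If $X=W_m$, then $E\{X(t)\mid\mathbf y\}$ is a spline of degree $2m+1$ with knots at the $t_i$. This is the basis of the stochastic treatment of smoothing splines by Kimeldorf and Wahba [6], Wahba [14], and Wecker and Ansley [15]. Osborne and Prvan [8] take $X=\mathbf h^T\mathbf x$, with

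$$d\mathbf x=M\mathbf x\,dt+\sigma\sqrt\lambda\,d\mathbf w,\tag{1.2}$$

and relate the continuity of the estimate at the data points to $\mathbf h$ and to the covariance $V$ of the Wiener process $\mathbf w$. By raising the rank of $V$ they obtain piecewise polynomials with reduced continuity.

Our concern is the opposite direction: how much does the form of the estimate say about the model? For a finite set $T\subset[0,1]$ and integers $d\ge1$, $r\ge0$, let $S(T)$ be the space of functions in $C^r[0,1]$ that are polynomials of degree at most $d$ on each interval into which $T$ divides $[0,1]$. Call $X$ a *$(d,r)$ spline prior* if, for every design $T=\{t_1,\dots,t_n\}$, there is a version of the posterior mean with

$$E\{X(\cdot)\mid\mathbf y\}\in S(T).\tag{1.3}$$

The dependence on $\mathbf y$ may be nonlinear, and no normality, stationarity, Markov property or regularity of paths is assumed. We ask:

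(i) how much continuity is needed before (1.3) forces a mixture of Gaussian models, and

(ii) which models then occur.

Degenerate Gaussian laws are allowed, and throughout

$$m=\lceil r/2\rceil,\qquad\rho=2m+1.\tag{1.4}$$

THEOREM 1.1. *Every $(d,r)$ spline prior with finite fourth moments is a mixture of Gaussian $(d,r)$ spline priors if and only if*

$$r\ge1\quad\text{and}\quad d\le2m+2.\tag{1.5}$$

*If (1.5) fails there is a counterexample with finite moments of all orders.*

To describe the priors, let $\mathcal Z$ be $\{0\}$ if $d\le2m$, the nonnegative constants if $d=2m+1$, and the polynomials of degree at most two that are nonnegative on $[0,1]$ if $d=2m+2$. By the *bridge* we mean $W_m$ conditioned on $W_m^{(k)}(1)=0$, $k=0,\dots,m$. Its covariance is denoted by $K$.

THEOREM 1.2. *Assume (1.5), and let $K_z$, $z\in\mathcal Z$, be the covariances given by (4.3). A process with finite fourth moments is a $(d,r)$ spline prior if and only if it has the law of*

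$$\Pi+Y,\tag{1.6}$$

*where $\Pi$ is a random polynomial of degree at most $d$, $Z$ is a random element of $\mathcal Z$, and, given $(\Pi,Z)$, the process $Y$ is centred Gaussian with covariance $K_Z$. Here $K_0=0$, and $K_z=zK$ when $d=2m+1$.*

THEOREM 1.3. *For the usual splines, $d=2m+1$ and $r=2m\ge2$, Theorem 1.2 holds with finite means in place of finite fourth moments.*

So a prior whose Bayes estimates are always cubic splines is the standard one, apart from the joint law of the scale and of the values and slopes at the two ends. The statements cover every value of $r$. For $r=2$ the characterisation extends to quartics and fails for quintics, and the counterexample is built from the model in Remark 2.3 of [8].

The closest earlier result is for $(d,r)=(1,0)$, where (1.3) is the harness property of Hammersley [4]. Williams [16] showed that a square integrable harness with continuous paths is a Brownian motion, up to random scale and linear trend. The assumption on paths is essential, since every integrable Lévy process is a harness (see [7] for both facts). Diaconis [3] posed the broader problem of finding the priors behind classical numerical rules. Other characterisations prescribe the conditional variance as well as a linear conditional mean [2, 9, 11], or require linear regression throughout the linear span of the process [5]. Recent work on the correspondence with splines treats Gaussian priors [12, 13]. In particular, [12] classifies spline covariances as a clamped kernel plus the covariance of a Hermite polynomial, which is the Gaussian form of (1.6) for $d=2m+1$.

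Sections 2 to 4 prove Theorem 1.2, and hence the sufficiency of (1.5). We show in turn that $X^{(m)}$ has no jump component, that its local variance is a random polynomial, and that $X$ satisfies a Gaussian integration by parts formula. Theorem 1.3 is proved in Section 5, and the counterexamples are given in Section 6.

## 2. Smoothness properties

Let $\mathcal P$ be the polynomials of degree at most $d$. For a finitely supported signed measure $\nu$ put $\nu f=\sum\nu_tf(t)$ and $|\nu|=\sum|\nu_t|$, and call $\nu$ a *contrast* if it annihilates $\mathcal P$. A function annihilated by every contrast lies in $\mathcal P$. For a piecewise polynomial $g$, let $[g]_\tau$ be the polynomial piece to the right of $\tau$ minus the piece to the left.

Write $X_T=(X(t))_{t\in T}$ and $g_F(t)=E\{X(t)F\}$. For $I=[a,b]\subset[0,1]$, $a<b$, let $\mathcal F_I$ be the completed $\sigma$-field generated by $X(t)$, $t\notin(a,b)$.

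LEMMA 2.1. *An integrable process $X$ is a spline prior if and only if*

$$g_F\in S(T)\quad\text{for every }T\text{ and every bounded function }F\text{ of }X_T.\tag{2.1}$$

*In that case $g_F$ agrees on $I$ with a member of $S(T)$ whenever $F$ is bounded and $\mathcal F_I\vee\sigma(X_T)$-measurable. If $X$ has finite fourth moments, then $F\in L^{4/3}$ may replace boundedness.*

PROOF. As $S(T)$ is finite dimensional, (1.3) says that $E\{\nu X\mid\mathbf y\}=0$ for each $\nu$ annihilating $S(T)$, and (2.1) says that $E\{\nu X\mid X_T\}=0$. These are equivalent by uniqueness of Fourier transforms, because

$$E\{\nu X\,e^{i\theta\cdot\mathbf y}\}=e^{-\sigma^2|\theta|^2/2}E\{\nu X\,e^{i\theta\cdot X_T}\}.$$

For the other assertions, approximate $F$ by bounded functions of $X_T$ and finitely many values outside $(a,b)$. The restrictions of $S(T)$ to $I$ are closed under pointwise limits. ∎

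REMARK 2.1. Condition (2.1) is linear in the law of $X$, and it implies that the mean lies in $\mathcal P$. A Gaussian process with mean in $\mathcal P$ is a spline prior if $\operatorname{cov}\{X(s),X(\cdot)\}\in S(\{s\})$ for each $s$.

Now assume (1.5), and let $X$ be a spline prior with finite fourth moments. Let $k\le4$, and let $G\in L^{4/(4-k)}$ be $\mathcal F_I$-measurable. There is a polynomial $P_G$, of degree at most $d$ in each variable, such that

$$E\{X(t_1)\cdots X(t_k)G\}=P_G(t_1,\dots,t_k),\qquad a\le t_1\le\dots\le t_k\le b.\tag{2.2}$$

Indeed, by Lemma 2.1 the left side is a polynomial in each variable on the closed interval between its neighbours. It is therefore a polynomial on every box inside the simplex. Overlapping boxes give the same polynomial, and the boundary is reached by moving one variable at a time. (For the covariance of a harness this is Proposition 2.1 of [2].)

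For $k=2$ put $J_G(s,t)=P_G(s,t)-P_G(t,s)$, so that

$$E\{X(s)X(t)G\}=P_G(t,s)+J_G(s,t)\,1(t>s),\qquad s,t\in I.\tag{2.3}$$

By Lemma 2.1, $(t-s)^{r+1}$ divides $J_G$. A nonzero antisymmetric polynomial vanishes to odd order on the diagonal, so $(t-s)^\rho$ divides $J_G$. The quotient is symmetric and has degree at most $d-\rho\le1$ in each variable. For $z(s)=c_0+c_1s+c_2s^2$ define

$$J^z(s,t)=\frac{(-1)^{m+1}}{\rho!}(t-s)^\rho\Big\{c_0+c_1\frac{s+t}2+c_2st\Big\}.\tag{2.4}$$

Then $J_G=J^{z_G}$ for a unique polynomial $z_G$ of degree at most $2(d-\rho)$. For example, $X=W_m$ has $P_1(s,t)=(m!)^{-2}\int_0^s(s-v)^m(t-v)^mdv$ and $z_1=1$.

If $\nu$ is a contrast supported in $I$, then (2.3) gives

$$E\{\nu X\cdot X(s)G\}=\sum_{t>s}\nu_tJ_G(s,t),\qquad s\in I.\tag{2.5}$$

When $d\le2m$ we have $J_1=0$. Every $\nu X$ then vanishes and $X$ is a random polynomial, which proves Theorem 1.2 in this case. From here to the end of Section 4, $d$ is $2m+1$ or $2m+2$.

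LEMMA 2.2. *The process $X$ is $m$ times continuously differentiable in $L^4$. There is a constant $C$ such that, for every contrast $\nu$ supported in an interval of length $\delta$,*

$$\|\nu X\|_4\le C|\nu|\,\delta^{\rho/2}.\tag{2.6}$$

PROOF. By (2.3), $E\{X(s)X(t)\}$ is of class $C^{2m}$, so $X$ is $m$ times continuously differentiable in $L^2$. Let $L\in\mathcal P$ interpolate $X$ at $d+1$ fixed points of $[3/4,1]$, and let $\mathcal G_s$ be generated by $X(u)$, $u\le s$. For $0<s\le3/4$ and $t\ge s$, Lemma 2.1 gives $E\{X(t)-L(t)\mid\mathcal G_s\}=0$. Hence

$$X^{(k)}(s)=E\{L^{(k)}(s)\mid\mathcal G_s\},\qquad k\le m.$$

The fourth powers of these variables are uniformly integrable. Reversing time gives the same for $1/4\le s<1$. Thus the derivatives are continuous in $L^4$, and they are also derivatives in $L^4$.

Put $D=X^{(m)}$. By (2.2), $E\prod_{i=1}^4D(t_i)$ is a polynomial in the ordered arguments. Fix $0<s<1$ and let $v_i\in[0,1]$. The term of order $\delta$ in $E\prod D(s+\delta v_i)$ is a linear combination of the order statistics of the $v_i$. It is therefore a combination of the functions $\sum_{|A|=k}\min_{i\in A}v_i$, $k=1,\dots,4$, which are related to the order statistics by an invertible triangular matrix. Differencing in all four variables removes the terms with $k<4$. So, for some $\gamma(s)$ and uniformly in the $v_i$,

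$$E\prod_{i=1}^4\{D(s+\delta v_i)-D(s)\}=\delta\gamma(s)\min_iv_i+O(\delta^2).\tag{2.7}$$

Now

$$R(v)=\int_0^v(v-w)^{m-1}\{D(s+\delta w)-D(s)\}\,dw$$

is $(m-1)!\,\delta^{-m}$ times the difference between $X(s+\delta v)$ and its Taylor polynomial of degree $m$ at $s$. Writing $\min v_i=\int_0^1\prod_i1(w<v_i)\,dw$ in (2.7), we find

$$E\{R(v)R(1)^3\}=\frac{\delta\gamma(s)}{m^4}\int_0^v(v-w)^m(1-w)^{3m}dw+O(\delta^2).\tag{2.8}$$

The variable $R(1)^3\in L^{4/3}$ is $\mathcal F_{[s,s+\delta]}$-measurable, so the left side is a polynomial in $v$ of degree at most $d$. The integral has degree exactly $4m+1>d$. Dividing by $\delta$ and letting $\delta\to0$ shows that $\gamma(s)=0$.

Thus the polynomial $E\{D(t)-D(s)\}^4$, $s\le t$, is divisible by $(t-s)^2$. Hence $\|D(t)-D(s)\|_4\le C|t-s|^{1/2}$, and Taylor's formula gives (2.6). ∎

## 3. The local variance

In this section the polynomials $z_G$ are represented by a single random polynomial.

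LEMMA 3.1. *There is a random element $Z$ of $\mathcal Z$, with square integrable coefficients, such that*

$$z_G(s)=E\{Z(s)G\}\tag{3.1}$$

*for every $I$ and every $\mathcal F_I$-measurable $G\in L^2$. It is determined by the restriction of $X$ to any interval of positive length.*

PROOF. We first construct $Z(s)$ for $0<s<1$. Let $\Delta_\delta(s)$ be the forward difference of $X$ at $s$, of order $d+1$ and step $\delta$. For $s$ interior to $I$, (2.4) and (2.5) give

$$E\{\Delta_\delta(s)^2G\}=\kappa\delta^\rho z_G(s)+O(\delta^{\rho+1}).$$

Here $\kappa$ depends only on $m$ and $d$, and the case $X=W_m$ shows that $\kappa>0$. By (2.6) the variables $\Delta_\delta(s)^2/(\kappa\delta^\rho)$ are bounded in $L^2$, uniformly in $s$ and $\delta$. Let $Z(s)$ be a weak limit point as $\delta\to0$. It is nonnegative, it is determined by $X$ on $[s,s']$ for every $s'>s$, and it satisfies (3.1) for $s$ interior to $I$.

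The variables that are $\mathcal F_I$-measurable for some $I$ having $s$ in its interior are dense in $L^2(\sigma(X))$, since $X$ is continuous in probability. Hence $Z$ is weakly continuous. For $s<t$, (3.1) shows that $E\{Z(s)Z(t)\}$ is at most quadratic in each variable, so it is a polynomial $q(s,t)$. Weak continuity gives $EZ(s)^2=q(s,s)$, and therefore

$$\|Z(t)-Z(s)\|_2\le C|t-s|^{1/2}.\tag{3.2}$$

Let $F=e^{i\mu X}$, where $\mu$ has finite support $T$. The function $\phi(s)=E\{Z(s)F\}$ is continuous, and between the points of $T$ it is a polynomial of degree at most $2(d-\rho)\le2$. We show that $[\phi]_\tau=0$ for $\tau\in T\cap(0,1)$.

Let $\hat X$ be the value at $\tau$ of the member of $\mathcal P$ that interpolates $X$ at $\tau+2\delta,\dots,\tau+(d+2)\delta$. Put

$$I_\delta=[\tau-(d+1)\delta,\tau+2\delta],\qquad\eta=X(\tau)-\hat X,\qquad\hat F=Fe^{-i\mu_\tau\eta}.$$

For small $\delta$, both $\hat X$ and $\hat F$ are $\mathcal F_{I_\delta}$-measurable, and by (2.6)

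$$\|\eta\|_4=O(\delta^{\rho/2}),\qquad\|F-\hat F-i\mu_\tau\eta\hat F\|_2=O(\delta^\rho).\tag{3.3}$$

Let $\zeta=Z(\tau+\delta)-3Z(\tau)+3Z(\tau-\delta)-Z(\tau-2\delta)$. By (3.1) it is orthogonal to every $\mathcal F_{I_\delta}$-measurable variable in $L^2$, and by (3.2) its norm is $O(\delta^{1/2})$. Thus

$$[\phi]_\tau(\tau+\delta)=E\{\zeta F\}=i\mu_\tau E\{\zeta\eta\hat F\}+O(\delta^{\rho+1/2}).\tag{3.4}$$

The left side is at most quadratic in $\delta$, so it is enough to show that the right side is $o(\delta^2)$. The expectation on the right is $O(\delta^{m+1})$, and this settles the case $m\ge2$.

For $m=1$ we show that the expectation is zero. Fix $I$ and a bounded $\mathcal F_I$-measurable $G$, and for $u$ interior to $I$ put $\phi_u(s)=E\{Z(s)X(u)G\}$. Forming $\zeta$ and $\eta$ at $u$, with a step $\delta'\to0$, gives $[\phi_u]_u(u+\delta')=E\{\zeta\eta G\}=O(\delta'^2)$. Hence

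$$[\phi_u]_u(s)=\beta(u)(s-u)^2$$

for some $\beta(u)$. Now form $J_{X(u)G}$ on the part of $I$ to the right of $u$, and subtract the corresponding polynomial for the part to the left. By (2.2) and (2.4),

$$P_G(u,s,t)-P_G(u,t,s)-P_G(s,t,u)+P_G(t,s,u)=\tfrac16\beta(u)(t-s)^3(s-u)(t-u).\tag{3.5}$$

In particular $\beta$ is a polynomial. The left side sums to zero over the cyclic permutations of $(s,t,u)$, as in the Jacobi identity. Dividing this sum by $(t-s)(u-t)(s-u)$ gives

$$\beta(u)(t-s)^2+\beta(s)(u-t)^2+\beta(t)(s-u)^2=0,$$

and setting $t=s$ gives $\beta=0$. So $\phi_u$ is a single quadratic inside $I$. Taking $I=I_\delta$, $G=\hat F$ and $u=\tau$, we obtain $E\{\zeta\eta\hat F\}=E\{\zeta X(\tau)\hat F\}=0$.

Therefore $\phi$ is a single polynomial for every $\mu$. Each divided difference of $Z$ of order $2(d-\rho)+1$ is then orthogonal to all the $e^{i\mu X}$, and so vanishes. Hence $Z$ has a version in $\mathcal Z$. This version is determined by three of its values in any interval, and (3.1) holds for all $s$ because both sides are polynomials. ∎

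## 4. Normality

For a contrast $\nu$ and $z\in\mathcal Z$ put

$$B_\nu^z(s)=\sum_{t>s}\nu_tJ^z(s,t).$$

The next lemma is a conditional form of Stein's identity for the normal law.

LEMMA 4.1. *Let $F=\psi(Z)e^{i\mu X}$, where $\psi$ is bounded and measurable and $\mu$ has finite support $T$. Then, for every contrast $\nu$,*

$$E\{\nu X\cdot F\}=iE\{\mu B^Z_\nu\cdot F\}.\tag{4.1}$$

PROOF. The polynomial $Z$ is $\mathcal F_I$-measurable whenever $I\ne[0,1]$. Applying Lemma 2.1 on two overlapping intervals gives $g_F\in S(T)$.

Fix $\tau\in T\cap(0,1)$ and define $I_\delta$, $\eta$ and $\hat F$ as before, so that (3.3) still holds. The difference $\Delta=\Delta_\delta(\tau-d\delta)$ has just one node to the right of $\tau$, namely $\tau+\delta$, with coefficient one. It is orthogonal to $\hat F$ and to $\hat X\hat F$, and $\|\Delta\|_2=O(\delta^{\rho/2})$. Using (3.3), (2.5) and (3.1),

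$$\begin{aligned}
[g_F]_\tau(\tau+\delta)=E\{\Delta F\}&=i\mu_\tau E\{\Delta\,X(\tau)\hat F\}+O(\delta^{3\rho/2})\\
&=i\mu_\tau E\{J^Z(\tau,\tau+\delta)\hat F\}+O(\delta^{3\rho/2})\\
&=i\mu_\tau E\{J^Z(\tau,\tau+\delta)F\}+O(\delta^{3\rho/2}).
\end{aligned}$$

The first member and the last expectation are polynomials in $\delta$ of degree at most $d$. Since $\rho\ge3$, we have $d\le\rho+1<3\rho/2$, so the error term is zero. It follows that

$$g_F(t)-i\sum_{\tau\in T}\mu_\tau E\{J^Z(\tau,t)F\}\,1(t>\tau)$$

belongs to $\mathcal P$; terms with $\tau=0$ or $1$ do not affect this. Applying $\nu$ gives (4.1). ∎

LEMMA 4.2. *Fix $z\in\mathcal Z$. Let $X$ be any square integrable process such that*

$$E\{\nu X\,e^{i\mu X}\}=i\,\mu B_\nu^z\;Ee^{i\mu X}\tag{4.2}$$

*for all finitely supported $\mu$ and all contrasts $\nu$. Then $X=\Pi+Y$, where $\Pi$ is a random element of $\mathcal P$ and $Y$ is an independent centred Gaussian process. The covariance $K_z$ of $Y$ is given by*

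$$\sum_{s,t}\mu_s\mu_tK_z(s,t)=\sup_{\nu\ \mathrm{contrast}}\{2\mu B_\nu^z-\nu B_\nu^z\},\tag{4.3}$$

*and $K_z(s,\cdot)-J^z(s,\cdot)1(\cdot>s)\in\mathcal P$.*

PROOF. Differentiating (4.2) at $\mu=0$ gives $E\{\nu X\cdot X(s)\}=B^z_\nu(s)$. Thus, for $\xi=\mu X$ and $\chi=\nu X$,

$$\frac d{d\alpha}Ee^{i(\xi+\alpha\chi)}=-E\{\chi(\xi+\alpha\chi)\}\,Ee^{i(\xi+\alpha\chi)},$$

and so

$$Ee^{i(\xi+\chi)}=Ee^{i\xi}\exp\{-E\xi\chi-\tfrac12E\chi^2\}.\tag{4.4}$$

This persists under $L^2$ limits of $\xi$ and $\chi$.

Let $\mathcal H$ be the closure of the space of the $\nu X$, let $Y(t)$ be the projection of $X(t)$ on $\mathcal H$, and put $\Pi=X-Y$. By (4.4), $Y$ is centred Gaussian and independent of $\Pi$. For each contrast, $\nu\Pi\in\mathcal H\cap\mathcal H^\perp$, so $\Pi$ is a polynomial. Formula (4.3) is the variational expression for the squared norm of the projection of $\mu X$. Finally $\nu K_z(s,\cdot)=E\{Y(s)\,\nu X\}=B^z_\nu(s)$, which gives the last assertion. ∎

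LEMMA 4.3. *For every $z\in\mathcal Z$ some process satisfies (4.2), so that (4.3) defines a covariance. If $d=2m+1$, then $K_z=zK$.*

PROOF. By Gaussian integration by parts, (4.2) holds for any centred Gaussian process whose covariance has the form (2.3) with $J_1=J^z$. For constant $z$ take $\sqrt z\,W_m$.

Let $d=2m+2$. By Lukács' theorem each $z\in\mathcal Z$ is $\ell(t)^2+ct(1-t)$, with $\ell$ of degree at most one and $c\ge0$. Adding independent processes adds their polynomials $z$, and $\ell(t)W_m(t)$ gives $\ell^2$. For the other term, the process $Y_0(u)=(m!)^{-1}\int_0^u(u-v)^m\sqrt v\,dW_0(v)$, $u\ge0$, has covariance

$$P(u,u')=(m!)^{-2}\int_0^u(u-v)^m(u'-v)^mv\,dv,\qquad u\le u'.$$

This polynomial is homogeneous of degree $d$, and

$$P(u,u')-P(u',u)=(-1)^{m+1}(u'-u)^\rho(u+u')/(2\,\rho!).$$

Hence $(1-t)^dY_0(t/(1-t))$, taken to be zero at $t=1$, has covariance $P(s(1-t),t(1-s))$ for $s\le t$. It gives $z=t(1-t)$.

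Let $d=2m+1$. The bridge $Y$ differs from $W_m$ by a polynomial in $\mathcal P$ independent of $Y$, so it satisfies (4.2) with $z=1$. Its derivatives of order at most $m$ vanish at $0$ and $1$. Its polynomial interpolant at $m+1$ points near each end therefore tends to zero in $L^2$ as the points approach the ends. Thus $Y(t)\in\mathcal H$ and $K_1=K$. Scaling gives $K_z=zK$. ∎

PROOF OF THEOREM 1.2. By Lemma 2.2, $X(t)=X(0)+\int_0^tX'(s)\,ds$, so $X$ has a continuous version with $E\sup X^2<\infty$. Take a regular conditional law on $C[0,1]$ given $Z=z$. By Lemma 4.1, for almost every $z$ this law satisfies (4.2) for all $\mu$ and $\nu$ with rational atoms and masses. Every contrast is a combination of divided differences of order $d+1$, so continuity gives (4.2) in general.

Lemma 4.2 now gives (1.6). The conditional law of $\Pi$ is measurable in $z$, because its characteristic function is that of $X$ divided by that of $Y$.

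Conversely, $K_z(s,\cdot)\in S(\{s\})$ by Lemma 4.2. So, by Remark 2.1, the Gaussian law with mean in $\mathcal P$ and covariance $K_z$ is a spline prior, as is every integrable mixture of such laws. ∎

## 5. Priors without variances

Here $d=2m+1$, $r=2m\ge2$, and the spline prior $X$ is assumed only to be integrable. In place of moments we move the data points. Deducing rotation invariance from small orthogonal steps is an idea used for penalties in [1]. There all linear functionals are available, whereas here we have only point values.

LEMMA 5.1. *Let $0<c<1$ and $k\le m$. For distinct $t_0,\dots,t_k$ near $c$, the divided differences $[t_0,\dots,t_k]X$ are uniformly integrable. They converge weakly in $L^1$ as the $t_i\to c$.*

PROOF. Put $T=\{t_0,\dots,t_k\}$. The space $S(T)$ is spanned by $\mathcal P$ and the functions $t\mapsto[t_0,\dots,t_j](t-\cdot)_+^d$, $j\le k$. As $j+k\le2m$, these converge in $C^k$ to nonzero multiples of $(t-c)_+^{d-j}$.

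Choose points $u_l$ at which interpolation from the limit space is uniquely solvable. For $T$ near $c$ there are then bounded coefficients $a_l$ with $[t_0,\dots,t_k]f=\sum a_lf(u_l)$ for all $f\in S(T)$. Hence

$$[t_0,\dots,t_k]X=\sum_la_lE\{X(u_l)\mid X_T\}.$$

This family is uniformly integrable, and so relatively weakly compact. Its limit points agree, since $g_F\in C^k$ whenever $F$ is a bounded function of finitely many values of $X$. ∎

Denote the limit by $X^{(k)}(c)/k!$.

PROOF OF THEOREM 1.3. Only necessity needs proof. Let $I=[a,b]$, with $0<a<1/3$ and $2/3<b<1$. Let $H\in\mathcal P$ have derivatives $X^{(k)}(a)$ and $X^{(k)}(b)$ at $a$ and $b$, for $k\le m$. Taking the nodes in Lemma 5.1 outside $I$ shows that $H$ is $\mathcal F_I$-measurable. Let $Y$ be an auxiliary bridge on $I$, with covariance

$$K^I(s,t)=(b-a)^\rho K\Big(\frac{s-a}{b-a},\frac{t-a}{b-a}\Big).$$

The function $K^I(\tau,\cdot)$ has a genuine knot at $\tau$ and no other. So the $Y(t)$, $a<t<b$, are linearly independent, and we may define a linear map $U$ on their span by $UY(t)=X(t)-H(t)$.

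Let $T\subset(a,b)$, put $\mathcal A_T=\mathcal F_I\vee\sigma(X_T)$, and let $G$ be bounded and $\mathcal A_T$-measurable. By Lemmas 2.1 and 5.1, $E\{(X-H)(\cdot)G\}$ is a spline on $I$ with knots in $T$ and zeros of order $m+1$ at both ends. Subtracting multiples of the $K^I(\tau,\cdot)$, $\tau\in T$, to remove its knots leaves a member of $\mathcal P$ with $2m+2$ zeros, which vanishes. Therefore

$$E\{U\xi\mid\mathcal A_T\}=0\quad\text{whenever }\xi\perp Y_T.\tag{5.1}$$

Let $e(t)=e_T(t)$ be the residual of $Y(t)$ on $Y_T$, scaled to norm one. We claim that, for real $\theta$,

$$E\{Ge^{i\theta Ue_T(t)}\}\text{ is constant on each component of }(a,b)\setminus T.\tag{5.2}$$

On such a component $e(t)$ is a combination of $Y(t)$ and $Y_T$ with smooth coefficients. Put $\Delta=Ue(t+\delta)-Ue(t)$. Lemma 5.1 shows that $\Delta/\delta$ is uniformly integrable, so $E\min(|\Delta|,\Delta^2)=o(\delta)$. Also, (5.1) gives

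$$E\{\Delta\mid\mathcal A_{T\cup\{t\}}\}=-\tfrac12\|e(t+\delta)-e(t)\|_2^2\,Ue(t)=O(\delta^2)\,Ue(t).$$

Since $|e^{ix}-1-ix|\le2\min(|x|,x^2)$, the function in (5.2) has derivative zero everywhere, as claimed.

Let $s<t$ lie in one component, and let $\omega(s,t)$ be the angle between $e(s)$ and $e(t)$. The unit vectors in their plane are

$$\xi=\cos\alpha\;e(s)+\sin\alpha\;e_{T\cup\{s\}}(t)=\cos(\omega-\alpha)\,e(t)+\sin(\omega-\alpha)\,e_{T\cup\{t\}}(s).$$

Applying (5.2) to $T\cup\{s\}$ and to $T\cup\{t\}$ gives functions $\Phi$ and $\Psi$ with

$$E\{Ge^{i\theta U\xi}\}=\Phi(\alpha,s)=\Psi(\omega(s,t)-\alpha,t).\tag{5.3}$$

Use (5.3) at the four pairs formed from $s\le s'<t<t'$. This shows that $\Phi(\cdot,s)$ has the period

$$\omega(s',t)-\omega(s,t)-\omega(s',t')+\omega(s,t').$$

The period is zero at $s'=s$. As $s'\uparrow t$ it tends to $\omega(s,t')-\omega(s,t)-\omega(t,t')$, which is negative because $e(s)$, $e(t)$ and $e(t')$ are linearly independent. So the periods fill an interval, and $\Phi$ does not depend on $\alpha$.

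Now take $t_1<\dots<t_n$ in $(a,b)$ and an event $A\in\mathcal F_I$ of positive probability. We have shown that $E\{e^{iU\xi}\mid A\}$, on the span of the $Y(t_j)$, is invariant under the rotations that fix $Y(t_j)$ for all $j\ne i,i+1$. These rotate the planes of consecutive vectors of the dual basis. They generate $SO(n)$, by induction, since $\mathfrak{so}(k)$ is a maximal subalgebra of $\mathfrak{so}(k+1)$. Thus $E\{e^{iU\xi}\mid A\}$ depends only on $\|\xi\|_2$.

Schoenberg's theorem [10] states that a continuous radial positive definite function on an infinite dimensional inner product space is a mixture of the functions $e^{-z\|\xi\|^2/2}$, $z\ge0$. So, given $A$, the process $X-H$ is distributed as $Y$ times an independent random scale.

To identify the scale, fix contrasts $\nu_j$ supported in disjoint subintervals of $[1/3,2/3]$, with $\|\nu_jW_m\|_2=1$. By (2.5) the $\nu_jY$ are orthonormal, whatever $I$ is. The squared scale is therefore $Z=\lim n^{-1}\sum_{j\le n}(\nu_jX)^2$, which depends on neither $A$ nor $I$. Hence, given $\mathcal F_I$ and $Z$, the process $X-H$ is centred Gaussian on $(a,b)$ with covariance $ZK^I$. In particular $E\sqrt Z<\infty$.

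Finally let $a\downarrow0$ and $b\uparrow1$. Then $K^I\to K$. By the reverse martingale theorem, $H(t)=E\{X(t)\mid\mathcal F_I\}$ converges in $L^1$ to a polynomial $\Pi(t)$ that is measurable for every $\mathcal F_I$. This gives (1.6) on $(0,1)$. As $t$ tends to either end, $X(t)-\Pi(t)\to0$ in $L^1$, and the continuity of the functions in (2.1) gives $X=\Pi$ at the ends. ∎

## 6. Examples

It remains to show that (1.5) is necessary in Theorem 1.1.

EXAMPLE 6.1 ($r=0$). Let $X$ be a Poisson process. Its conditional mean given $X_T$ is continuous and piecewise linear, so it is a $(d,0)$ spline prior for every $d\ge1$. If it were a mixture of Gaussian spline priors, almost every component would take integer values at all rational $t$. Such a component has zero variance there, and its polynomial mean must be constant. This contradicts $P\{X(1)\ne X(0)\}>0$.

EXAMPLE 6.2 ($r\ge1$, $d\ge2m+3$). Let $Q_0$ be the law of $W_m$. Let $Q_1$ be the law of $W_m+w$, where $w$ is an independent copy of $W_{m+1}$. By Remark 2.1 both are $(d,r)$ spline priors. Define

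$$Q=2Q_1-Q_0.\tag{6.1}$$

The path $w$ lies in the Cameron–Martin space of $Q_0$. Its squared norm $\|w\|^2=\int_0^1w^{(m+1)}(t)^2dt$ has mean $1/2$. The Cameron–Martin formula and $\cosh\ge1$ give

$$Q_0(A-w)+Q_0(A+w)\ge2e^{-\|w\|^2/2}Q_0(A).$$

By the symmetry of $w$ and Jensen's inequality, $Q_1\ge e^{-1/4}Q_0\ge\frac12Q_0$. Thus $Q$ is a probability law with finite moments of all orders. It is a $(d,r)$ spline prior because (2.1) is linear in the law.

Let $\xi$ be a difference of $X$ of order $d+1$, and let $v_0<v_1$ be its variances under $Q_0$ and $Q_1$. Under $Q$,

$$E\xi^4-3(E\xi^2)^2=3(2v_1^2-v_0^2)-3(2v_1-v_0)^2=-6(v_1-v_0)^2<0.\tag{6.2}$$

Under any Gaussian law with mean in $\mathcal P$, the variable $\xi$ is centred normal. So every mixture of such laws has $E\xi^4\ge3(E\xi^2)^2$. Hence $Q$ is not a mixture of Gaussian $(d,r)$ spline priors, and Theorem 1.1 is proved.

REMARK 6.1. For $m=1$, $Q_1$ is the law of the signal in Remark 2.3 of [8], with $\mathbf x(0)=0$ and $\sigma^2\lambda=1$. There $M$ is the shift matrix of order three, $V=\operatorname{diag}(0,1,1)$ and $\mathbf h=\mathbf e_1$. The covariance contains the term $|t-s|^3/12$, so the quintic estimate has two continuous derivatives in general, rather than the three stated there.

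REMARK 6.2. The threshold can be read from (2.3). Up to degree $2m+2$, the whole of $J_G$ is fixed by its leading behaviour on the diagonal, and Lemma 3.1 recovers this from a single path. At degree $2m+3$ a term in $(t-s)^{2m+3}$ can be added without changing that behaviour. The laws $Q_0$ and $Q_1$ differ by such a term. They are not mutually singular, and this leaves room for the negative weight in (6.1).

Two questions are left open. We do not know whether finite means suffice in the cases of Theorem 1.2 not covered by Theorem 1.3, and we have not classified the spline priors outside the range (1.5).

## References

[1] A. Argyriou, C. A. Micchelli and M. Pontil, "When is there a representer theorem? Vector versus matrix regularizers," *J. Mach. Learn. Res.* **10** (2009) 2507–2529.

[2] W. Bryc, W. Matysiak and J. Wesołowski, "Quadratic harnesses, $q$-commutations, and orthogonal martingale polynomials," *Trans. Amer. Math. Soc.* **359** (2007) 5449–5483.

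[3] P. Diaconis, "Bayesian numerical analysis," in *Statistical Decision Theory and Related Topics IV*, Vol. 1, (Springer, 1988) 163–175.

[4] J. M. Hammersley, "Harnesses," in *Proc. Fifth Berkeley Sympos. Math. Statist. Probab.*, Vol. III, (Univ. California Press, 1967) 89–117.

[5] C. D. Hardin, "On the linearity of regression," *Z. Wahrsch. Verw. Gebiete* **61** (1982) 293–302.

[6] G. S. Kimeldorf and G. Wahba, "A correspondence between Bayesian estimation on stochastic processes and smoothing by splines," *Ann. Math. Statist.* **41** (1970) 495–502.

[7] R. Mansuy and M. Yor, "Harnesses, Lévy bridges and Monsieur Jourdain," *Stochastic Process. Appl.* **115** (2005) 329–338.

[8] M. R. Osborne and T. Prvan, "Smoothness and conditioning in generalised smoothing spline calculations," *J. Austral. Math. Soc. Ser. B* **30** (1988) 43–56.

[9] A. Plucińska, "On a stochastic process determined by the conditional expectation and the conditional variance," *Stochastics* **10** (1983) 115–129.

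[10] I. J. Schoenberg, "Metric spaces and completely monotone functions," *Ann. of Math.* **39** (1938) 811–841.

[11] P. J. Szabłowski, "Can the first two conditional moments identify a mean square differentiable process?" *Comput. Math. Appl.* **18** (1989) 329–348.

[12] "Tying up loose ends: Boundary conditions for splines and Gaussian processes," preprint, arXiv:2612.37959 (2026).

[13] M. Unser, "Generalized splines and Gaussian processes," preprint, arXiv:2608.28446 (2026).

[14] G. Wahba, "Improper priors, spline smoothing and the problem of guarding against model errors in regression," *J. Roy. Statist. Soc. Ser. B* **40** (1978) 364–372.

[15] W. Wecker and C. F. Ansley, "The signal extraction approach to nonlinear regression and spline smoothing," *J. Amer. Statist. Assoc.* **78** (1983) 81–89.

[16] D. Williams, "Some basic theorems on harnesses," in *Stochastic Analysis*, (Wiley, 1973) 349–363; and "Brownian motion as a harness," unpublished (1980), as reported in [7].
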